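\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}

\title[An inverse-square turnpike law]{An inverse-square turnpike law for partially control-affine problems, and the long-run optimal vaccination of an SIRS epidemic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how fast an optimal policy removes a disease when the horizon $T$ is long. We consider undiscounted partially control-affine problems with free final state, in which the affine controls act along constant vector fields. The problem is assumed to be strictly dissipative at a stabilizable, asymptotically reachable disease-free state that lies at the epidemic threshold. We prove that every global solution consists of a single singular arc outside two end intervals of bounded length. Away from both ends, the prevalence is asymptotic to $2\pi^2M/(\kappa T^2\sin^2(\pi t/T))$, and the optimal value is $c^*T+C_0-2\pi^2M/T+O(T^{-2})$. The constants $c^*$, $M$ and $\kappa$ come from a static problem. We verify the assumptions for the SIRS vaccination-treatment problem of Aronna and Machado when herd immunity is attainable, infections are costly enough, and collapse of the population is either impossible or sufficiently penalized.
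\end{abstract}
\maketitle

\section{Introduction}

In this article we describe, for long horizons, the solutions of optimal control problems with dynamics
\begin{equation}\label{sys}
\dot x=f(x,y,P,u),\qquad \dot y=k(x,y,P,u)+v,\qquad \dot P=P\,g(x,y,P,u).
\end{equation}
The control $u$ is nonlinear and the control $v$ is affine. The scalar $P\ge0$ stands for the prevalence of a disease, so that $\{P=0\}$ is invariant and $g=0$ is the epidemic threshold.

Our motivation is the SIRS model, with treatment $u$ and vaccination $v$, that Aronna and Machado \cite[Section 8.2]{AM} solve by shooting. It builds on Gaff and Schaefer \cite{GS} and on the local analysis of singular vaccination by Ledzewicz and Sch\"attler \cite{LS}. In \cite{AM} the singular control is computed in feedback form, and the sequence of arcs is obtained numerically for one horizon. We ask what the singular arc does to the epidemic when the horizon is long. \emph{Does it eradicate the disease, and at what rate?}

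The controls can make $P$ decay exponentially, but this turns out not to be optimal. Suppose that the cost is undiscounted, that the final state is free, and that the cheapest permanent regime is a disease-free state at the threshold, in the sense of Assumptions \ref{A1}--\ref{A3}. We show that, away from both ends of $[0,T]$, every global solution is singular and satisfies
\begin{equation}\label{law}
P(t)\sim\frac{2\pi^2M}{\kappa\,T^2\sin^2(\pi t/T)} .
\end{equation}
Here $\kappa$ is the marginal cost of prevalence, and $M$ measures the convexity of the cost of imposing a growth rate on $P$. Thus $P$ falls like $t^{-2}$ to a minimum of order $T^{-2}$, and then comes back. The optimal value contains the term $-2\pi^2M/T$, which depends neither on the initial state nor on $\kappa$. The right-hand side of \eqref{law} is $e^{i}$, where $i$ is the solution of the Liouville equation $M\,\mathrm d^2i/\mathrm dt^2=\kappa e^{i}$ that blows up at $0$ and $T$.

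Eradication has been studied in economics by Barrett and Hoel \cite{BH} and by Abel and Panageas \cite{AP}, who find an endemic optimum although a disease-free state is attainable. Federico {\em et al.} \cite{FFT} treat discounted SIRS vaccination by dynamic programming. Turnpikes in epidemic models appear in \cite{Mel,Soma}. We have not found the law \eqref{law} in this literature.

The exponential turnpike theorem of Tr\'elat and Zuazua \cite{TZ} (see also the survey \cite{TZs}) needs the strict Legendre condition and a hyperbolic equilibrium of the extremal flow. Neither is available here: $H_{vv}\equiv0$, and the costate of $P$ reaches the order $T^2$. Singular problems may have exact turnpikes, see Faulwasser and Bonvin \cite{FB}, but our steady state cannot be reached in finite time. Zuyev and Tr\'elat \cite{ZT} obtain polynomial upper bounds for infinite-dimensional linear-quadratic problems. The closest result is the linear turnpike theorem of Tr\'elat \cite{T}. Under the strict Legendre condition, it gives bounds of order $1/T$ when some coordinates, prescribed at both ends, enter neither the dynamics nor the cost. Our coordinate $\log P$ is free at the final time and decouples only in the limit $P\to0$. The remaining coupling produces \eqref{law}, and we obtain asymptotic equalities instead of bounds.

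We borrow several tools. Dissipativity is due to Willems \cite{W}, and it is used in \cite{T} to localize both state and costate. Treating $y$ as a control is Goh's idea \cite{G}. We also use a barrier from the theory of dead cores \cite{BSS}, and the classical computation of the passage time near a saddle-node \cite[Section 4.3]{S}.

Section \ref{s2} contains the problem and the assumptions. In Section \ref{s3} we localize the solutions near the threshold state, and in Section \ref{s4} we show that they are singular there. The main theorem is proved in Section \ref{s5} and applied to the SIRS model in Section \ref{s6}. Two appendices contain the computations for this model and the proofs of three technical lemmas.

\medskip
\textbf{Notations.} States are columns and costates are rows. Partial derivatives are written as subscripts. A star denotes evaluation at the threshold state introduced below. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend neither on $t$, nor on $T$, nor on the choice of a solution. We write $a\asymp b$ if $cb\le a\le Cb$, and we set
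\[
d_T(t):=\frac T\pi\sin\frac{\pi t}{T}\asymp\min\{t,T-t\}.
\]

\section{The Problem and the Assumptions}\label{s2}

Let $z:=(x,y)\in\R^n\times\R^m$, let $U\subset\R^l$ be closed, let $V\subset\R^m$ be compact, and let $B$ be a row vector. Fix an initial state $(z_0,P_0)$ with $P_0>0$. We denote by (OC) the problem
\begin{align*}
\text{minimize }\ &\int_0^T\big(L(z,P,u)+Bv\big)\dd t\\
\text{subject to }\ &\eqref{sys},\quad (z,P)(0)=(z_0,P_0),\quad u\in L^2([0,T];U),\quad v\in L^\infty([0,T];V),
\end{align*}
and by $\cV(T)$ its value. A \emph{solution} always means a global minimizer.

\begin{assumption}\label{A1}
The initial state lies in a compact set $X\subset\R^{n+m}\times[0,\infty)$ that is forward invariant under all controls. The data are $C^\infty$ on $\mathcal O\times\R^l$ for some open set $\mathcal O\supset X$. On $\mathcal O\times U$, the functions $f,k,g$ and their first derivatives in $(z,P)$ are $O(1+|u|)$, while $L$ and its first derivatives in $(z,P)$ are $O(1+|u|^2)$. A solution exists for every horizon and every initial state in $X\cap\{P>0\}$.
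\end{assumption}

In the coordinates $\xi:=(z,\log P)$ the dynamics read $\dot\xi=F:=(f,k+v,g)$. The derivative $D_\xi=(D_z,PD_P)$ makes sense at $P=0$ as well.

\begin{assumption}[Threshold state]\label{A2}
There exist $z^*$, $u^*\in\operatorname{int}U$ and $v^*\in\operatorname{int}V$ with $F(z^*,0,u^*,v^*)=0$, such that:
\begin{itemize}
\item[(i)] $X$ contains $X^\circ:=\{|z-z^*|<\eps_0,\ 0<P<\eps_0\}$ for some $\eps_0>0$;
\item[(ii)] the pair $\cA:=F_\xi^*$, $\cB:=F_{(u,v)}^*$ is stabilizable;
\item[(iii)] every neighborhood of $(z^*,0)$ can be reached from $(z_0,P_0)$.
\end{itemize}
\end{assumption}

Let $c^*:=L^*+Bv^*$ be the cost per unit time of this state.

\begin{assumption}[Strict dissipativity]\label{A3}
There exist $q^*>0$, $\rho>0$ and a function $\varphi$, smooth near $X$, such that $\Phi:=q^*\log P+\varphi(z,P)$ satisfies, on $X\times U\times V$,
\begin{equation}\label{diss}
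\Lambda:=L+Bv-c^*+\Phi_\xi F\ \ge\ \rho\big(|z-z^*|^2+|u-u^*|^2+P\big).
\end{equation}
\end{assumption}

The number $q^*$ is the price of $\log P$. Its positivity means that holding the disease at the threshold takes an effort.

For $\lambda=(p,\chi,q)$, dual to $(x,y,\log P)$, set $H:=L+Bv+\lambda F$. Since the final state is free, the Pontryagin Maximum Principle (see {\em e.g.} \cite{V}) holds in normal form: along a solution,
\begin{equation}\label{pmp}
-\dot\lambda=H_\xi,\qquad\lambda(T)=0,\qquad (u,v)\text{ minimizes $H$ over $U\times V$ a.e.}
\end{equation}
Moreover, $\lambda(0)$ is the gradient of the cost with respect to $\xi(0)$ when the controls are frozen. Put $\lambda^*:=\Phi_\xi^*=(p^*,\chi^*,q^*)$. The restriction of $\Lambda$ to $P=0$ has an interior minimum at the threshold state, where $F=0$. Hence, for $\lambda=\lambda^*$,
\begin{equation}\label{stat}
H_\xi^*=0,\qquad H_u^*=0,\qquad H_v^*=B+\chi^*=0,\qquad \kappa:=H_P^*=\Lambda_P^*\ge\rho .
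\end{equation}

Fix $\cK$ such that $\cA+\cB\cK$ is Hurwitz, and $\ell>0$ such that $\|e^{\ell(\cA+\cB\cK)}\|\le1/4$. Every solution of
\begin{equation}\label{abn}
-\dot\psi=\psi\cA,\qquad\psi\cB=0
\end{equation}
also solves $-\dot\psi=\psi(\cA+\cB\cK)$, so that
\begin{equation}\label{contr}
|\psi(t-\ell)|\le\tfrac14|\psi(t)|.
\end{equation}
In particular, the only solution of \eqref{abn} that is bounded on $\R$ is zero.

\section{Localization near the Threshold State}\label{s3}

The cost of any trajectory equals $c^*T+\Phi(\xi(0))+\int_0^T\Lambda\dd t-\Phi(\xi(T))$. The solutions issued from a state $\xi$ are therefore the minimizers in
\[
W_T(\xi):=\min\Big\{\int_0^T\Lambda\dd t-\Phi(\xi(T)):\ \xi(0)=\xi\Big\}.
\]
Since $X$ is compact and $q^*>0$, a solution with $W_T(\xi(0))\le\bar W$ satisfies
\begin{equation}\label{apriori}
\int_0^T\Lambda\dd t\le\bar W+C,\qquad q^*\log P(T)\ge-\bar W-C .
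\end{equation}
The next three lemmas are proved in Appendix \ref{appB}.

\begin{lemma}\label{track}
Let $\eps>0$ be small enough, $|z_1-z^*|\le\eps$, $P_1,P_2\in(0,\eps^2]$ and $t_2-t_1\ge\max\{P_1^{-1/2},P_2^{-1/2}\}$. Then some trajectory on $[t_1,t_2]$ issued from $(z_1,P_1)$ satisfies
\[
\int_{t_1}^{t_2}\Lambda\dd t+\big|\xi(t_2)-(z^*,\log P_2)\big|\le C\eps,
\]
where $C$ depends only on the data of the problem.
\end{lemma}

\begin{lemma}\label{limit}
Consider a sequence of arcs of solutions, with arbitrary horizons and initial states, translated in time to a common compact interval containing $0$. Suppose that $\int\Lambda\dd t\to0$ on this interval, and that $\varrho_j>0$ are such that $\varrho_j$ and $\varrho_j\lambda_j(0)$ converge. Then $(z_j,P_j)\to(z^*,0)$ uniformly, and $\varrho_j(\lambda_j-\lambda^*)$ converges uniformly to a solution of \eqref{abn}.
\end{lemma}

\begin{lemma}\label{bound}
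For each $\bar W$ there exists $C$ such that, whenever $W_T(\xi)\le\bar W$:
\begin{itemize}
\item[(i)] every solution issued from $\xi$ satisfies $\|\lambda\|_\infty+\|u\|_\infty\le C$;
\item[(ii)] if $\xi,\xi'\in X^\circ$ and $|\xi'-\xi|\le1/C$, then $W_T(\xi')\le W_T(\xi)+C|\xi'-\xi|$.
\end{itemize}
\end{lemma}

Let us return to the initial state of (OC). We steer it close to $(z^*,0)$ in a fixed time, by Assumption \ref{A2}(iii), and then apply Lemma \ref{track} with fixed $\eps$ and $P_2$. This shows that $W_T(\xi(0))\le\bar W$ for some $\bar W$ and all large $T$. By \eqref{apriori}, $P(T)\ge c$, and by Lemma \ref{bound}(i), $|\dot P/P|\le C$. Consequently, for every $\tau$ there exists $c_\tau>0$ such that, for large $T$, the solutions of (OC) satisfy
\begin{equation}\label{ends}
P\ge c_\tau\quad\text{on }[0,\tau]\cup[T-\tau,T].
\end{equation}

\begin{proposition}\label{turn}
For every $\eps>0$ there exists $\tau$ such that, for large $T$, every solution of \textnormal{(OC)} satisfies $|z-z^*|+P+|\lambda-\lambda^*|\le\eps$ on $[\tau,T-\tau]$.
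\end{proposition}

\begin{proof}
Let $\eta>0$ be small. By \eqref{diss} and \eqref{apriori}, for $\tau=C/\eta^2$ there are times $t_1\in(0,\tau)$ and $t_2\in(T-\tau,T)$ at which $|z-z^*|^2+P\le\eta^2$. In view of \eqref{ends}, Lemma \ref{track} applies for large $T$, starting from $\xi(t_1)$ and with $P_2=P(t_2)$. It gives a trajectory ending at a point $\xi'$ with $|\xi'-\xi(t_2)|\le C\eta$. Since $\Lambda\ge0$, we have $W_{T-t_2}(\xi(t_2))\le\bar W$. Dynamic programming and Lemma \ref{bound}(ii) yield
\[
\int_{t_1}^{t_2}\Lambda\dd t+W_{T-t_2}(\xi(t_2))\le C\eta+W_{T-t_2}(\xi')\le C'\eta+W_{T-t_2}(\xi(t_2)).
\]
Thus $\int_\tau^{T-\tau}\Lambda\dd t\le C'\eta$, with $C'$ independent of $\eta$.

If the proposition were false, its inequality would fail for some solutions at times $s_j$ with $s_j\to\infty$ and $T_j-s_j\to\infty$. Translate $s_j$ to $0$. By the above, $\int\Lambda\dd t\to0$ on every compact interval. We apply Lemmas \ref{bound}(i) and \ref{limit}, with $\varrho_j=1$, along a subsequence. The states tend to $(z^*,0)$, and $\lambda_j-\lambda^*$ tends to a solution of \eqref{abn} that is bounded on $\R$, hence to zero. This is a contradiction.
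\end{proof}

\section{The Singular Arc and its Reduced System}\label{s4}

\subsection{Occurrence of the singular arc}
Let $Q$ be the Hessian of $H$, and let $Df$, $Dk$, $Dg$ be the Jacobians of $f$, $k$, $g$. All of them are taken with respect to $(z,u)$, at the threshold state and with $\lambda=\lambda^*$.

\begin{lemma}\label{hess}
For every $w=(w_x,w_y,w_u)\in\R^{n+m+l}$,
\begin{equation}\label{Q}
w^\top Qw+2w_x^\top\varphi_{xx}^*\,Df\,w\ge2\rho|w|^2 .
\end{equation}
In particular, $Q$ is positive definite on $\{w_x=0\}$ and on $\ker Df$.
\end{lemma}

\begin{proof}
On $P=0$ we have $\Lambda=H(\cdot,\lambda^*)-c^*+(\varphi_z-\varphi_z^*)(f,k+v)$. By \eqref{diss}, for all $(w,w_v)$,
\[
w^\top Qw+2(w_x,w_y)^\top\varphi^*_{zz}\,(Df\,w,\ Dk\,w+w_v)\ge2\rho|w|^2 .
\]
The left-hand side is affine in $w_v$, so $\varphi_{zy}^*=0$, and \eqref{Q} follows.
\end{proof}

It follows that $H_{uu}^*$ and $\cR:=(H_{yy}-H_{yu}H_{uu}^{-1}H_{uy})^*$ are positive definite. The latter is the form taken here by the Schur complement $R-EH_{uu}^{-1}E^\top$ of \cite[Section 5]{AM}.

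\begin{proposition}\label{sing}
There exists $\tau$ such that, for large $T$, every solution of \textnormal{(OC)} satisfies $H_u=0$ and $H_v=0$ on $[\tau,T-\tau]$, together with the strengthened generalized Legendre-Clebsch conditions $H_{uu}\succ0$ and $-\partial\ddot H_v/\partial v\succ0$.
\end{proposition}

\begin{proof}
We work on the interval of Proposition \ref{turn}, with $\eps$ small. The control $u$ is uniformly bounded. By \eqref{diss}, $u^*$ is the unique minimizer of $H$ in $u$ at $(z^*,0,\lambda^*)$, and it is nondegenerate. Hence $u(t)$ is close to $u^*$ and solves $H_u=0$, which defines it as a smooth function of $(z,P,\lambda)$.

Let $\sigma:=H_v=B+\chi$. Then $\dot\sigma^\top=-H_y^\top$ is a smooth function of $(z,P,\lambda)$ whose derivative in $y$ is $-\cR+O(\eps)$. This gives the Legendre-Clebsch conditions. By \eqref{stat}, $\dot x$, $\dot P$ and $\dot\lambda$ are $O(\eps)$, while $\dot y=v-v^*+O(\eps)$. Therefore
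\[
\ddot\sigma^\top=-\cR(v-v^*)+O(\eps)\quad\text{a.e.}
\]
Since $v$ minimizes $\sigma v$ over $V$, we have $\sigma(v-v^*)\le-r_0|\sigma|$, where $r_0:=\operatorname{dist}(v^*,\partial V)>0$. For small $\eps$, the function $G:=\sigma\cR^{-1}\sigma^\top$ thus satisfies
\[
\ddot G\ge2\sigma\cR^{-1}\ddot\sigma^\top\ge r_0|\sigma|\ge12c\sqrt G,
\]
with $c>0$ independent of $\eps$. Decreasing $\eps$, we also have $G\le c^2$.

Let $t_0\in[\tau+1,T-\tau-1]$. The barrier $b(t):=c^2(t-t_0)^4$ solves $\ddot b=12c\sqrt b$, and $G\le b$ at $t_0\pm1$. On a component of $\{G>b\}$ in $(t_0-1,t_0+1)$, the function $G-b$ would be positive and convex, and would vanish at both ends. This is impossible, so $G(t_0)=0$. It remains to replace $\tau$ by $\tau+1$.
\end{proof}

\subsection{The reduced system}
On the singular arc we have $\chi=-B$ and $H_y=H_u=0$. By Lemma \ref{hess}, these equations determine $(y,u)$ locally as a smooth function of $(\zeta,P,q)$, where $\zeta:=(x,p)$. Let $h(\zeta,P,q)$ be the resulting value of $H$. The extremal solves
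\begin{equation}\label{red}
\dot x=h_p,\qquad\dot p=-h_x,\qquad\dot P=Ph_q,\qquad\dot q=-Ph_P .
\end{equation}
Let $\cJ$ be the Jacobian of $(h_p,-h_x)$ with respect to $\zeta$ at $(\zeta^*,0,q^*)$, and define
\begin{equation}\label{M}
M:=\min\{w^\top Qw:\ Df\,w=0,\ Dg\,w=1\}.
\end{equation}

\begin{lemma}\label{hyp}
The matrix $\cJ$ has no eigenvalue on the imaginary axis. Hence $h_\zeta(\zeta,0,q)=0$ has a smooth local solution $\zeta=Z(q)$ with $Z(q^*)=\zeta^*$. Problem \eqref{M} has a unique minimizer $\bar w=(\bar z,\bar u)$, and $M>0$. Along the curve $(Z(q),0,q)$, the derivative of $(z,u)$ at $q^*$ is $-\bar w/M$, and
\begin{equation}\label{hbar}
\bar h(q):=h(Z(q),0,q)=c^*-\frac{(q-q^*)^2}{2M}+O(|q-q^*|^3).
\end{equation}
\end{lemma}

\begin{proof}
An eigenvalue on the imaginary axis gives a nonzero periodic, possibly constant, solution $(w_x,\tilde p)$ of the linear system with matrix $\cJ$. Complete $w_x$ to $w$ by the corresponding variation of $(y,u)$. Then
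\[
\dot w_x=Df\,w,\qquad(-\dot{\tilde p},0,0)=w^\top Q+\tilde p\,Df .
\]
The time derivative of $w_x^\top\varphi_{xx}^*w_x-\tilde p\,w_x$ is the left-hand side of \eqref{Q}, so periodicity forces $w=0$. But then $(\tilde p,0,0)$ is a bounded solution of \eqref{abn}, and $\tilde p=0$. This proves the first claim.

Along $(Z(q),0,q)$ we have $f=0$, $H_{(z,u)}=0$ and $\bar h'=g$. In particular $\bar h(q^*)=c^*$ and $\bar h'(q^*)=0$. Let $w$ and $\tilde p$ now be the derivatives of $(z,u)$ and $p$ at $q^*$. Then
\[
Df\,w=0,\qquad w^\top Q+\tilde p\,Df+Dg=0,\qquad\bar h''(q^*)=Dg\,w=-w^\top Qw .
\]
If $w=0$, then $(\tilde p,0,1)$ is a constant solution of \eqref{abn}, which is excluded. Hence $\bar h''(q^*)<0$ by Lemma \ref{hess}. The vector $w/\bar h''(q^*)$ is feasible for the strictly convex problem \eqref{M} and satisfies its Lagrange conditions. It is therefore the minimizer, and $M=-1/\bar h''(q^*)$.
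\end{proof}

\begin{lemma}\label{slave}
There exist $\tau$ and $C$ such that, for large $T$, every solution of \textnormal{(OC)} satisfies $|\zeta-Z(q)|\le CP$ on $[\tau,T-\tau]$.
\end{lemma}

\begin{proof}
Given a small $\eps$, take $\tau$ as in Propositions \ref{turn} and \ref{sing}. By \eqref{red}, $\Delta:=\zeta-Z(q)$ satisfies $\dot\Delta=\cJ\Delta+O(\eps|\Delta|+P)$, and $\dot P/P=O(\eps)$. Hence $\Theta:=\Delta/P$ satisfies $\dot\Theta=\cJ\Theta+O(\eps|\Theta|+1)$. Integrating the stable component forward and the unstable one backward, we get
\[
\sup|\Theta|\le C\big(|\Theta(\tau)|+|\Theta(T-\tau)|+\eps\sup|\Theta|+1\big),
\]
with $C$ independent of $\eps$, $\tau$ and $T$. Fix $\eps\le1/(2C)$, and with it $\tau$. The two boundary terms are bounded because of \eqref{ends}.
\end{proof}

\section{The Inverse-Square Law}\label{s5}

Set $\bar v:=-Dk\,\bar w$. We can now prove the main result.

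\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\kappa,M>0$ be given by \eqref{stat} and \eqref{M}. There exist $\tau,T_0,c>0$ and $C_0\in\R$ such that, for $T\ge T_0$, every solution of \textnormal{(OC)} has the following properties.
\begin{itemize}
\item[(i)] The interval $[\tau,T-\tau]$ is a singular arc: there $H_v=0$, the controls are smooth and interior, and the strengthened generalized Legendre-Clebsch conditions hold.
\item[(ii)] For $t\in[\tau,T-\tau]$ and $d=d_T(t)$,
\begin{gather}
P(t)=\frac{2M}{\kappa\,d^2}\Big(1+O\Big(\frac{\log d}{d}\Big)\Big),\label{P}\\
(z,u,v)(t)=(z^*,u^*,v^*)-\frac{2\pi}{T}\cot\Big(\frac{\pi t}{T}\Big)(\bar z,\bar u,\bar v)+O\Big(\frac{\log d}{d^2}\Big).\label{zuv}
\end{gather}
\item[(iii)] The disease returns: $P(T)\ge c$.
\end{itemize}
Moreover,
\begin{equation}\label{val}
\cV(T)=c^*T+C_0-\frac{2\pi^2M}{T}+O(T^{-2}).
\end{equation}
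\end{theorem}

\begin{proof}
Item (iii) is contained in \eqref{ends}.

\emph{Step 1: a scalar equation.} The problem is autonomous and the controls are bounded, so $H$ has a constant value $\cE$ along the solution. Let $\bar\kappa(q):=h_P(Z(q),0,q)$, so that $\bar\kappa(q^*)=\kappa$. Since $h_\zeta$ vanishes at $(Z(q),0,q)$, Lemma \ref{slave} gives
\begin{equation}\label{energy}
\cE-\bar h(q)=\bar\kappa(q)P+O(P^2),\qquad-\dot q=\bar\kappa(q)P+O(P^2).
\end{equation}
By \eqref{hbar} and the Morse lemma, there is a smooth coordinate $\theta$ near $q^*$, vanishing at $q^*$, and a constant $\nu$ such that
\[
c^*-\bar h(q)=2M\theta^2,\qquad \frac{\mathrm dq}{\mathrm d\theta}=2M\big(1+\nu\theta+O(\theta^2)\big).
\]
Put $E:=(\cE-c^*)/(2M)$. Enlarging $\tau$ does not affect the constants in \eqref{energy}. By Proposition \ref{turn}, we may thus fix $\tau\ge\pi$ so that, on $[\tau,T-\tau]$, the coordinate $\theta$ is defined and
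\begin{equation}\label{equiv}
E+\theta^2\asymp P\asymp-\dot\theta,\qquad
-\frac{\mathrm dt}{\mathrm d\theta}=\frac{\big(1+\nu\theta+O(\theta^2)\big)\big(1+O(P)\big)}{E+\theta^2}.
\end{equation}

\emph{Step 2: the sign of $E$.} By Proposition \ref{turn}, $\theta(T/2)$ and $P(T/2)$ tend to $0$ as $T\to\infty$, uniformly over the solutions. Hence $E\to0$. Then \eqref{ends} and \eqref{equiv} give $|\theta|\ge c$ at $\tau$ and at $T-\tau$. Since $\theta$ decreases and $\theta(T/2)\to0$,
\begin{equation}\label{sign}
\theta(\tau)\ge c,\qquad\theta(T-\tau)\le-c .
\end{equation}
So $\theta$ vanishes at some time, and there $E\asymp P>0$. Write $E=\Omega^2$ with $\Omega>0$. Both $\theta^2$ and $P$ are now $O(\Omega^2+\theta^2)$, and \eqref{equiv} becomes
\begin{equation}\label{dt}
-\frac{\mathrm dt}{\mathrm d\theta}=\frac{1+\nu\theta}{\Omega^2+\theta^2}+O(1).
\end{equation}

\emph{Step 3: integration.} Let $T':=\pi/\Omega$. Define $t'\in(0,T')$ by $\theta=\Omega\cot(\Omega t')$, and set $d':=(\Omega^2+\theta^2)^{-1/2}=d_{T'}(t')$. Equation \eqref{dt} reads
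\[
\mathrm dt=\mathrm dt'+\nu\,\mathrm d(\log d')+O(1)\,\mathrm d\theta .
\]
At $t=\tau$, \eqref{sign} gives $d'\asymp1$ and $t'\le\tan(\Omega t')/\Omega=1/\theta\le C$. In the same way, $d'\asymp1$ and $T'-t'\le C$ at $t=T-\tau$. Integrating from $\tau$ to $t$, and then taking $t=T-\tau$, we find
\begin{equation}\label{times}
t=t'+\nu\log d'+O(1),\qquad T=T'+O(1).
\end{equation}
The function $(t,T)\mapsto d_T(t)$ is Lipschitz on the cone $0\le t\le T$, so $|d-d'|\le C(1+|\log d'|)$. As $d\ge2$ and $d'\ge c$, it follows that $d'\asymp d$ and $|d-d'|+|t-t'|\le C\log d$. Since $|\theta|\le1/d'$, we get from \eqref{energy} and \eqref{times}
\[
P=\frac{2M}{\kappa\,d'^2}\big(1+O(1/d')\big),\qquad
\theta=\frac{\cos(\pi t'/T')}{d'}=\frac{\cos(\pi t/T)}{d}+O\Big(\frac{\log d}{d^2}\Big).
\]
The first formula proves \eqref{P}. By Lemmas \ref{hyp} and \ref{slave},
\[
(z,u)=(z^*,u^*)-2\theta\bar w+O(d^{-2}).
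\]
By Lemma \ref{slave} again, the right-hand sides of \eqref{red} are $O(P)$. Hence $\dot y=O(P)$ and $v=\dot y-k=v^*-2\theta\bar v+O(d^{-2})$. This proves \eqref{zuv}. Both controls are smooth functions of $(\zeta,P,q)$, and they are interior after a last enlargement of $\tau$. With Proposition \ref{sing}, this gives (i).

\emph{Step 4: the value.} Rescale time to $[0,1]$. By Lemma \ref{bound}(i), for large $T$ the value $\cV(T)$ is the minimum of the rescaled costs over a fixed set of uniformly bounded controls. These costs are $C^1$ in $T$, with derivatives locally bounded uniformly in the controls. Hence $\cV$ is locally Lipschitz. For an optimal control, the derivative of the rescaled cost in $T$ is the mean value of $H$, which is $\cE$. This cost touches $\cV$ from above, so $\cV'(T)=\cE$ wherever $\cV$ is differentiable. By \eqref{times}, for almost every large $T$,
\[
\cV'(T)=c^*+2M\Omega^2=c^*+\frac{2\pi^2M}{T^2}+O(T^{-3}).
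\]
Integration gives \eqref{val}.
\end{proof}

\begin{remark}
For fixed $t$, $d_T(t)\to t$ as $T\to\infty$. Hence every locally uniform limit of optimal states satisfies $P(t)=2M\kappa^{-1}t^{-2}\big(1+O(t^{-1}\log t)\big)$ as $t\to\infty$. In this limit the disease is eradicated, but only at an algebraic rate.
\end{remark}

\section{Application to the SIRS Model}\label{s6}

\subsection{The model}
The system considered in \cite{AM} is
\begin{equation}\label{sirs}
\begin{aligned}
\dot N&=\alpha N(1-N/K)-\delta I-\mu N,\\
\dot S&=\alpha N(1-N/K)-\beta IS/N-vS+\omega(N-S-I)-\mu S,\\
\dot I&=\beta IS/N-(\gamma+\delta+\mu+u)I,
\end{aligned}
\end{equation}
with $u\ge0$ and $0\le v\le v_{\max}$. We take $\delta\ge0$, all other parameters positive, and $\alpha>\mu$. The initial data satisfy $S_0,I_0>0$ and $S_0+I_0\le N_0\le K$. We minimize
\begin{equation}\label{cost}
\int_0^T\big(B_1I+B_2v+B_3u^2+\Pi(N)\big)\dd t .
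\end{equation}
Here $B_1,B_2,B_3>0$, and $\Pi\ge0$ is smooth and vanishes near the disease-free population $N^*:=K(1-\mu/\alpha)$. The problem of \cite{AM} is the case $\Pi=0$. Remark \ref{collapse} explains why we allow a penalty.

Set $a:=\omega+\mu$ and $\Gamma:=\gamma+\delta+\mu$. Let $u^*$ be the positive root of $2B_3u(\Gamma+u)^2=B_2a\beta$, and define
\begin{gather*}
s^*:=\frac{\Gamma+u^*}{\beta},\qquad v^*:=a\Big(\frac1{s^*}-1\Big),\qquad c^*:=B_2v^*+B_3(u^*)^2,\\
N_c:=\frac{B_2}{B_1}\Big(\beta+\frac{3\omega+2\delta\alpha/a}{s^*}\Big),\qquad N_1:=N^*-\frac{K\delta a}{\alpha\gamma}.
\end{gather*}
Thus $s^*$ is the susceptible fraction at the herd immunity threshold under the treatment $u^*$, and $v^*$ is the vaccination rate that maintains it.

\begin{theorem}\label{thsirs}
Suppose that $0<v^*<v_{\max}$ and that one of the following holds:
\begin{itemize}
\item[(a)] $\Pi=0$ and $\frac{\gamma}{\gamma+\delta}\min\{N_0,N_1\}>N_c$;
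\item[(b)] $N_c<\underline N<N^*$ and $\Pi\ge\Pi_0$ on $[0,\underline N]$, where $\Pi_0$ is a sufficiently large constant that depends only on $\underline N$ and on the parameters.
\end{itemize}
Then Theorem \ref{main} applies to \eqref{sirs}--\eqref{cost}, with $P=I/N$ and
\begin{equation}\label{const}
M=\frac{4B_3u^*}{\Gamma+3u^*},\qquad\kappa=B_1N^*-B_2\Big(\beta+\frac{\omega-\delta}{s^*}\Big).
\end{equation}
In particular, for large $T$ every optimal vaccination is singular on $[\tau,T-\tau]$. On this interval, with $d=d_T(t)$,
\begin{gather*}
I(t)=\frac{2\pi^2MN^*}{\kappa\,T^2\sin^2(\pi t/T)}\Big(1+O\Big(\frac{\log d}{d}\Big)\Big),\\
(u,v)(t)=(u^*,v^*)+\frac{\pi\cot(\pi t/T)}{(\Gamma+3u^*)T}\Big(4u^*,\ \frac{2a}{s^*}\Big)+O\Big(\frac{\log d}{d^2}\Big).
\end{gather*}
\end{theorem}

The proof is given in Appendix \ref{appA}. Note that $c^*$, $M$ and the displayed terms of the controls do not involve the cost $B_1$ of an infection. Raising $B_1$ lowers the curve $I$ by a constant factor, to leading order, and does not change its rate of decay.

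\subsection{Discussion of the hypotheses}

\begin{remark}
Some lower bound on $B_1$ is needed. For small $P>0$, the system has a steady state with $I/N=P$, $S/N=s^*$ and $u=u^*$. Its cost per unit time is $c^*+\kappa P+O(P^2)$, as one reads from \eqref{frac} below. If $\kappa<0$, an endemic regime is therefore cheaper than the threshold state. For $\delta=0$ this happens when $N^*<(B_2/B_1)(\beta+\omega/s^*)$, and this bound differs from $N_c$ only by the factor $3$ in front of $\omega$.
\end{remark}

\begin{remark}\label{collapse}
The values in \cite[Table 1]{AM} are $\alpha=4\cdot10^{-5}$, $\mu=10^{-5}$, $K=N_0=5000$, $\beta=0.5$, $\omega=0.01$, $\gamma=\delta=0.1$, $v_{\max}=0.25$ and $(B_1,B_2,B_3)=(1,50,1000)$. They give
\begin{gather*}
N^*=3750,\qquad u^*\approx0.00304,\qquad v^*\approx0.0146,\qquad c^*\approx0.741,\\
N_c\approx28.8,\qquad M\approx58.05,\qquad\kappa\approx3736 .
\end{gather*}
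Case (b) applies with a penalty that acts only below $30$ individuals. The leading term of $I(t)$ is then approximately $1150/(T^2\sin^2(\pi t/T))$. If $\delta$ is replaced by any value in $[0,10^{-4}]$, case (a) applies and no penalty is needed.

For $\delta=0.1$ and $\Pi=0$, however, the conclusion is false. The first equation of \eqref{sirs} gives
\[
\delta\int_0^TI\dd t\le N_0+\frac{\alpha(N^*)^2}{4K}\,T .
\]
Hence $u=v=0$ costs at most $5\cdot10^4+0.282\,T$, which contradicts \eqref{val}. The cost in \cite{AM} does not charge for a lasting loss of population. Over very long horizons, leaving so lethal a disease uncontrolled is cheaper than maintaining herd immunity.
\end{remark}

\section{Conclusion}

Under strict dissipativity at a stabilizable and asymptotically reachable threshold state, we have shown that a long singular arc must occur, and we have computed its shape and its effect on the value. For the SIRS model the assumptions follow from explicit inequalities, together with a large penalty on collapse when the disease is very lethal. The shooting algorithm of \cite{AM} needs the sequence of arcs as an input, and Theorem \ref{main} provides it except on two intervals of bounded length. We have not determined the structure on these intervals, nor estimated $T_0$. The results concern the deterministic, undiscounted model, and do not account for random extinction when few infected individuals remain.

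\appendix

\section{Computations for the SIRS Model}\label{appA}

We prove Theorem \ref{thsirs}. Let $s:=S/N$, $P:=I/N$ and $r:=\alpha(N^*-N)/K$. System \eqref{sirs} becomes
\begin{equation}\label{frac}
\dot N=N(r-\delta P),\quad\dot s=A_0-(A_1+v)s,\quad\dot P=P(\beta s-\Gamma-u-r+\delta P),
\end{equation}
where $A_0:=a+r-\omega P$ and $A_1:=a+r+(\beta-\delta)P$. This has the form \eqref{sys} with $x=N$, $y=-\log s$ and $k=A_1-A_0/s$. The threshold state is $(N,s,P)=(N^*,s^*,0)$, and $s^*<1$ because $v^*>0$.

\subsection{Assumption \ref{A1}}
The recovered population $R:=N-S-I$ satisfies $\dot R=vS+(\gamma+u)I-aR$. The set
\[
\mathcal D:=\{0\le N\le K,\ s>0,\ P\ge0,\ s+P\le1\}
\]
is forward invariant. On it, $-\mu\le r\le\alpha$ and $A_0\ge\alpha(1-N/K)\ge0$. Let $X_0\subset\mathcal D$ be a compact set that contains the initial state and a neighborhood of the threshold state in $\{P\ge0\}$. Let $X$ be the closure of the set reachable from $X_0$. It is forward invariant by continuous dependence.

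Since $\dot N\le rN$ and $N^*<K$, we have $A_0\ge c$ for $t\ge1$. Together with $\dot s\ge A_0-Cs$, this gives $s\ge c$ on $X$. Hence $X$ is compact in the variables $(N,y,P)$. The growth conditions are clear. Solutions exist by the direct method, because the dynamics are affine in $(u,v)$ and the cost is convex in $(u,v)$ and coercive in $u$.

In case (a), choose $N_2<\min\{N_0,N_1\}$ with $\underline N:=\gamma N_2/(\gamma+\delta)>N_c$, and take $X_0\subset\{N\ge N_2\}$. The function $Y:=N+\delta R/\gamma$ satisfies
\[
N\le Y\le\frac{\gamma+\delta}{\gamma}N,\qquad\dot Y\ge\Big(r-\frac{\delta a}{\gamma}\Big)N=\frac\alpha K(N_1-N)N .
\]
Thus $\dot Y\ge0$ whenever $Y\le N_1$. It follows that $Y\ge N_2$, and so $N\ge\underline N$, on $X$.

\subsection{Assumption \ref{A2}}
Item (i) holds by construction. In the linearized system, the variation of $N$ is uncoupled and decays at the rate $\alpha-\mu$, while $v$ and $u$ act directly on $y$ and $\log P$. This gives (ii). For (iii), take $u\equiv\beta$ and $v\equiv v^*$. Then $\dot P\le-\gamma P$, and \eqref{frac} gives successively $N\to N^*$ and $s\to a/(a+v^*)=s^*$.

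\subsection{Assumption \ref{A3}}
Let $q^*:=2B_3u^*=B_2a/(\beta(s^*)^2)$, and define
\begin{gather*}
\Phi:=q^*\log P+B_2\log s+\int_{N^*}^N\Psi(n)\frac{\mathrm dn}{n},\\
\Psi(N):=q^*+B_2-\frac{B_2}{s^*}+\frac{2B_2}{as^*}\,r .
\end{gather*}
The terms in $v$ cancel in $\Lambda$. With $\varsigma:=s/s^*$, substitution of \eqref{frac} gives
\begin{equation}\label{Lam}
\begin{split}
\Lambda={}&\Pi+B_3(u-u^*)^2+(B_1N-B_2\beta)P\\
&+\frac{B_2}{s^*}\Big[a\varsigma+\frac{A_0}{\varsigma}-2a-r+\delta P+\frac2a\,r(r-\delta P)\Big].
\end{split}
\end{equation}
Put $\Sigma:=(a/\varsigma)\big(\varsigma-\sqrt{A_0/a}\big)^2$. Since $(\sqrt{A_0}-\sqrt a)^2\le(A_0-a)^2/a$,
\[
a\varsigma+\frac{A_0}\varsigma=\Sigma+2\sqrt{aA_0}\ge\Sigma+2a+r-\omega P-\frac{(r-\omega P)^2}{a}.
\]
The bracket in \eqref{Lam} is therefore at least
\[
\Sigma+\frac{r^2}a-P\Big(\omega-\delta+\frac{\omega^2P-2\omega r+2\delta r}{a}\Big)\ \ge\ \Sigma+\frac{r^2}{a}-P\Big(3\omega+\frac{2\delta\alpha}a\Big),
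\]
where we used $P\le1$ and $-\mu\le r\le\alpha$. Hence
\begin{equation}\label{low}
\Lambda\ge\Pi+B_3(u-u^*)^2+\frac{B_2}{s^*}\Big(\Sigma+\frac{r^2}a\Big)+B_1(N-N_c)P .
\end{equation}
On $X$ we have $|y-y^*|^2\le C(\varsigma-1)^2\le C(\Sigma+r^2+P)$. In case (a), $N\ge\underline N>N_c$ on $X$, so \eqref{low} implies \eqref{diss}.

In case (b), multiply $\Psi$ by a smooth cutoff with values in $[0,1]$, equal to $0$ near $N=0$ and to $1$ for $N\ge\underline N$. Then $\varphi$ is smooth near $X$, and \eqref{low} still holds for $N\ge\underline N$. For $N\le\underline N$, the cutoff changes $\Lambda$ by at most $C_1:=(\alpha+\delta)\max_{[0,K]}|\Psi|$. So \eqref{diss} holds if $\Pi_0\ge C_1+B_1N_c+1$.

\subsection{The constants}
Differentiating \eqref{Lam} in $P$ gives the value of $\kappa=\Lambda_P^*$ in \eqref{const}. By \eqref{stat}, we may compute \eqref{M} in the coordinate $s$ instead of $y$. The constraint $Df\,w=0$ says that $N$ does not vary. For $N=N^*$, $P=0$ and $\lambda=\lambda^*$,
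\[
H=B_2a(1/s-1)+B_3u^2+q^*(\beta s-\Gamma-u).
\]
Therefore
\[
M=\min\Big\{\frac{2B_2a}{(s^*)^3}\,\bar s^2+2B_3\bar u^2:\ \beta\bar s-\bar u=1\Big\}.
\]
The minimizer is $(\bar s,\bar u)=(s^*,-2u^*)/(\Gamma+3u^*)$, which gives the value of $M$ in \eqref{const}, and $\bar v=-a\bar s/(s^*)^2$. The formulas for $I=NP$ and $(u,v)$ now follow from \eqref{P} and \eqref{zuv}. \qed

\section{Proofs of the Lemmas of Section \ref{s3}}\label{appB}

\subsection{Proof of Lemma \ref{track}}
Consider the reference path
\[
\tilde P(t):=\max\big\{(P_1^{-1/2}+t-t_1)^{-2},\ (P_2^{-1/2}+t_2-t)^{-2}\big\}.
\]
It satisfies $\tilde P(t_1)=P_1$, $\tilde P(t_2)=P_2$, $\tilde P\le\eps^2$ and $\int\tilde P\dd t\le2\eps$. Its logarithmic derivative has modulus $2\tilde P^{1/2}$ a.e. Set $e:=\xi-(z^*,\log\tilde P)$ and use the feedback $(u,v)=(u^*,v^*)+\cK e$, which is admissible while $e$ is small. Since the last column of $\cA$ is zero,
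\[
\dot e=(\cA+\cB\cK)e+O\big(|e|^2+\tilde P^{1/2}\big).
\]
Let $\mathcal L$ be a quadratic Lyapunov function for $\cA+\cB\cK$. While $e$ stays in a fixed small ball, $\dot{\mathcal L}\le-c\mathcal L+C\tilde P$. As $|e(t_1)|\le\eps$, we get $|e|\le C\eps$ on the whole interval, and $\int|e|^2\dd t\le C\eps$. Finally $\Lambda\le C(|e|^2+\tilde P)$, because $\Lambda$ and its derivatives in $(z,u,v)$ vanish at the threshold state. \qed

\subsection{Proof of Lemma \ref{limit}}
By \eqref{diss}, $(z_j,u_j)\to(z^*,u^*)$ in $L^2$ and $P_j\to0$ in $L^1$. The derivatives of $(z_j,P_j)$ are bounded in $L^2$, so the states converge uniformly. By the growth conditions, $f,k,g,L$ and their derivatives in $\xi$, evaluated along the arcs, converge in $L^1$ to their values at the threshold state. The equation for $y$ then shows that $v_j\to v^*$ weakly-$*$ in $L^\infty$.

The costate equation is linear and its coefficients do not involve $v$. Hence $\varrho_j\lambda_j$ converges uniformly to a solution $\bar\lambda$ of $-\dot{\bar\lambda}=\varrho L_\xi^*+\bar\lambda\cA$, where $\varrho:=\lim\varrho_j$. Multiply the minimum condition in \eqref{pmp} by $\varrho_j$, integrate over an arbitrary subinterval and pass to the limit. We obtain, for all $t$ and all $(u,v)\in U\times V$,
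\[
\varrho\big(L(z^*,0,u)+Bv\big)+\bar\lambda(t)F(z^*,0,u,v)\ge\varrho c^* .
\]
Equality holds at the interior point $(u^*,v^*)$, so $\varrho(L_u^*,B)+\bar\lambda\cB=0$. By \eqref{stat}, the constant $\varrho\lambda^*$ satisfies the same two equations as $\bar\lambda$. Their difference solves \eqref{abn}. \qed

\subsection{Proof of Lemma \ref{bound}}
(i) We claim that there exist $\eta,C>0$ such that, along any solution,
\begin{equation}\label{window}
\int_{t-\ell}^t\Lambda\le\eta\quad\Longrightarrow\quad|\lambda(t-\ell)|\le\tfrac12|\lambda(t)|+C .
\end{equation}
Otherwise there are arcs on $[-\ell,0]$ with $\int\Lambda\dd t\to0$ and $|\lambda_j(-\ell)|>\frac12|\lambda_j(0)|+j$. By Gronwall's lemma, $|\lambda_j(0)|\to\infty$. Apply Lemma \ref{limit} to a subsequence, with $\varrho_j=1/|\lambda_j(0)|$. It gives a solution of \eqref{abn} with $|\psi(0)|=1$ and $|\psi(-\ell)|\ge1/2$, against \eqref{contr}.

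Now divide $[0,T]$, starting from $T$, into intervals of length $\ell$ and at most one shorter interval. By \eqref{apriori}, the integral of $1+|u|^2$ over each of them is bounded in terms of $\bar W$. By Gronwall's lemma, $1+|\lambda|$ thus changes at most by a bounded factor on each interval. By \eqref{apriori} again, \eqref{window} applies to all but a bounded number of them. Since $\lambda(T)=0$, the costate is bounded independently of $T$. The minimum condition then gives
\[
C\ge H=\Lambda+c^*+(\lambda-\Phi_\xi)F\ge\rho|u-u^*|^2-C(1+|u|),
\]
so $u$ is bounded as well.

(ii) Fix $T$. The constant control $(u^*,v^*)$ shows that $W_T$ is locally bounded above on $X^\circ$. By (i), the optimal controls are locally uniformly bounded, so $W_T$ is locally Lipschitz. At each point, $W_T$ is touched from above by the $C^1$ function obtained by freezing an optimal control, whose gradient is $\lambda(0)-\Phi_\xi$. By (i), this gradient is bounded by some $C$, independent of $T$, wherever $W_T\le\bar W+2$.

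The set $X^\circ$ is convex in the coordinates $\xi$. Along the segment from $\xi$ to $\xi'$, the slope of $W_T$ is therefore at most $C$ almost everywhere, as long as $W_T\le\bar W+2$. If $|\xi'-\xi|\le1/C$, this level is never reached, and (ii) follows. \qed

\begin{thebibliography}{99}
\bibitem{AP} A. B. Abel and S. Panageas, \emph{Social distancing, vaccination and the paradoxical optimality of an endemic equilibrium}, NBER Working Paper 27742, 2020, revised 2021.
\bibitem{AM} M. S. Aronna and J. M. Machado, \emph{The shooting algorithm for partially control-affine problems with application to an SIRS epidemiological model}, arXiv:2103.06339.
\bibitem{BSS} C. Bandle, R. P. Sperb and I. Stakgold, \emph{Diffusion and reaction with monotone kinetics}, Nonlinear Anal. 8 (1984), 321--333.
\bibitem{BH} S. Barrett and M. Hoel, \emph{Optimal disease eradication}, Environ. Dev. Econ. 12 (2007), 627--652.
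\bibitem{FB} T. Faulwasser and D. Bonvin, \emph{Exact turnpike properties and economic NMPC}, Eur. J. Control 35 (2017), 34--41.
\bibitem{FFT} S. Federico, G. Ferrari and M.-L. Torrente, \emph{Optimal vaccination in a SIRS epidemic model}, arXiv:2206.03284.
\bibitem{GS} H. Gaff and E. Schaefer, \emph{Optimal control applied to vaccination and treatment strategies for various epidemiological models}, Math. Biosci. Eng. 6 (2009), 469--492.
\bibitem{G} B. S. Goh, \emph{The second variation for the singular Bolza problem}, SIAM J. Control 4 (1966), 309--325.
\bibitem{LS} U. Ledzewicz and H. Sch\"attler, \emph{On optimal singular controls for a general SIR-model with vaccination and treatment}, Discrete Contin. Dyn. Syst., Suppl. (2011), 981--990.
\bibitem{Mel} L. R. Melhani et al., \emph{Optimal control of pandemic dynamics via model predictive control: a health-economic trade-off analysis}, arXiv:2607.11306.
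\bibitem{Soma} M. Soma et al., \emph{Optimal One Health control of antimicrobial resistance: a household mean-field model with community feedback and parameters from Burkina Faso}, arXiv:2611.16617.
\bibitem{S} S. H. Strogatz, \emph{Nonlinear Dynamics and Chaos}, Addison-Wesley, 1994.
\bibitem{T} E. Tr\'elat, \emph{Linear turnpike theorem}, arXiv:2010.13605.
\bibitem{TZ} E. Tr\'elat and E. Zuazua, \emph{The turnpike property in finite-dimensional nonlinear optimal control}, J. Differential Equations 258 (2015), 81--114.
\bibitem{TZs} E. Tr\'elat and E. Zuazua, \emph{Turnpike in optimal control and beyond: a survey}, arXiv:2503.20342.
\bibitem{V} R. Vinter, \emph{Optimal Control}, Birkh\"auser, 2000.
\bibitem{W} J. C. Willems, \emph{Dissipative dynamical systems. Part I: General theory}, Arch. Rational Mech. Anal. 45 (1972), 321--351.
\bibitem{ZT} A. Zuyev and E. Tr\'elat, \emph{Polynomial turnpike property for a class of infinite-dimensional oscillating systems}, arXiv:2603.02067.
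\end{thebibliography}

\end{document}
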